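# A Short Proof for One-Pass Wavelet Decompositions of Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short, self-contained proof of the main theorem of Gilbert, Kotidis, Muthukrishnan, and Strauss on wavelet summaries of data streams. A signal $a$, whose length $N$ is a power of two, is presented by a fixed stream of updates. With probability at least $1-\delta$, a one-pass algorithm finds a $B$-term Haar representation of pseudoenergy at least $(1-\epsilon)\eta\|a\|^2$ if the best $B$ terms hold an $\eta$ fraction of the energy, and rejects if they hold less than a $(1-\epsilon)\eta$ fraction. When signal values fit in a machine word, the space and per-item time are $O(\log^2(N)\log(N/\delta)B/(\epsilon^2\eta))$, a factor $B/\eta$ below the original bound. One coordinatewise inequality, used twice, replaces both the comparison of chosen with optimal coefficients and the separate test of the residual.

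**Index Terms**—Data streams, wavelets, sketches, randomized algorithms.

## 1 Introduction

A network monitor sees far more records than it can keep. It may still be asked, at the end of the day, to describe how traffic was distributed over addresses. A few wavelet terms often make a good description. The monitor must find these terms in one pass, from records arriving in no useful order, and it should notice when no short description is adequate.

Gilbert, Kotidis, Muthukrishnan, and Strauss [9, Theorem 4] showed that this is possible. Suppose that $B$ Haar terms capture an $\eta$ fraction of the energy of a signal $a$ of length $N$. With probability at least $1-\delta$, their algorithm finds a representation $R$ of at most $B$ terms with

$$\|a\|^2-\|a-R\|^2\ \ge\ (1-\epsilon)\eta\|a\|^2 .$$

If no $B$ terms capture a $(1-\epsilon)\eta$ fraction, it reports "no good representation." Its space and per-item time are $O(\log^2(N)\log(N/\delta)B^2/(\eta\epsilon)^2)$.

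In this paper, we prove that theorem from first principles, in the same model: $N$ is a power of two, the stream does not depend on the algorithm's random bits, and signal values fit in a word. The proof rests on a symmetry. If two vectors are close in every coordinate, then the best $B$-term representation of either one serves almost as well for the other. Passing from the true coefficients to their estimates shows that we accept when we should. Passing back shows that whatever we accept is good. We never ask whether the right coefficients were chosen. As in [9], decoding visits all $N$ coefficients, and the theorem does not bound its time.

Section 2 reviews earlier proofs, and Sections 3 and 4 fix the model and notation. We prove the inequality in Section 5 and the theorem in Section 6. Section 7 concludes.

## 2 Related Work

Our data structure comes from earlier work. Random sign sketches, with the median-of-means estimator, are due to Alon, Matias, and Szegedy [2]. Their use for inner products is from [1]. Lemma 3 is their estimate, reproved here. Signs from a random quadratic form, that is, from a second-order Reed-Muller code, are used in [9], which credits the suggestion to Rains and Sloane; see also [3]. Lemma 2 is a classical property of these codes [11], for which we give a direct argument.

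The analysis in [9] discards small estimates and then uses an *exchange argument*, which compares the coefficients that were missed with those chosen in their place. It decides whether to reject by estimating the residual $\|a-R\|$. Five auxiliary parameters are tuned along the way.

Later work treats stronger guarantees. Fast reconstruction is achieved in [8], and by Cormode, Garofalakis, and Sacharidis [6], who translate each update into the wavelet domain. Cormode and Muthukrishnan [7] and Price and Woodruff [12] analyze keeping the largest estimates from a sketch such as the Count-Sketch [4]. Li, Lin, and Woodruff [10] follow this selection with a second sketch to estimate the residual. These three analyses bound the error relative to the tail of the signal, and they too use exchange arguments.

The simplest earlier route to the theorem that we know is to assemble these later components. Table 1 compares it with [9] and with our proof. The saving of $B/\eta$ can also be obtained by that route, so our contribution is the proof rather than the bound.

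**TABLE 1.** Ingredients of the Three Proofs

| Task | Proof in [9] | Count-Sketch route | This paper |
|---|---|---|---|
| Generate signs | Independence cited from coding theory | Hash families of limited independence | Lemma 2 |
| Reach the wavelet basis | Range-sum algorithm | Transform each update | Direct summation when decoding |
| Choose $B$ terms | Threshold and exchange argument | Exchange argument | Lemma 1 |
| Decide whether to reject | Residual test | Residual test | Lemma 1 again |

Two further debts should be noted. Applying one perturbation bound at both the true and the estimated optimum is a familiar pattern from empirical risk minimization, and it appears for matrix sketches in [10]. Comparing an estimate of the top $B$ energy with the total energy is how Yaroslavtsev and Zhou [14] test Fourier sparsity, in a query model where the norm is known.

## 3 Data Streams and Their Processing

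The signal $a=(a_0,\dots,a_{N-1})$ is initially zero, and $N\ge2$ is a power of two. A stream item $(i,c)$ adds $c$ to $a_i$. Items arrive in any order and are read once. This is the unordered *cash register* format of [9], except that we also allow negative $c$. The *aggregate* format is the special case in which each $i$ occurs at most once. The stream is fixed before the algorithm draws its random bits.

We count bits and bit operations, assuming that the updates and the running values $a_i$ are integers of magnitude $N^{O(1)}$. For larger or fractional values, the same bounds hold when counted in words large enough to hold a counter. The bound in [9] likewise has no term for the size of the values. Our correctness proof applies to all real signals.

## 4 Background on Wavelet Representations

The Haar basis $\zeta_0,\dots,\zeta_{N-1}$ consists of the constant unit vector and one vector for each dyadic interval $I$ of length at least two. That vector equals $-|I|^{-1/2}$ on the left half of $I$, equals $|I|^{-1/2}$ on the right half, and vanishes elsewhere. The basis is orthonormal. Hence the coefficients $w_\ell=\langle a,\zeta_\ell\rangle$ satisfy $\|w\|=\|a\|$, where $\|\cdot\|$ is the Euclidean norm.

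We identify a $B$-term representation with its coefficient vector $R$, which has at most $B$ nonzero entries. Its *pseudoenergy* for a coefficient vector $x$ is

$$P(x,R)=\|x\|^2-\|x-R\|^2=\sum_\ell\left(2x_\ell R_\ell-R_\ell^2\right).$$

Let $\operatorname{top}(x)$ keep $B$ entries of $x$ of largest magnitude and set the rest to zero. Put $\operatorname{opt}(x)=\|\operatorname{top}(x)\|^2$. The $\ell$th summand above is at most $x_\ell^2$, and it vanishes if $R_\ell=0$. Therefore

$$P(x,R)\le \operatorname{opt}(x)\quad\text{for every $B$-term }R,\tag{1}$$

with equality at $R=\operatorname{top}(x)$.

In the hypotheses of the theorem, the *energy* of a representation is taken with exact coefficients, since otherwise scaling would make it arbitrarily large. Thus a $B$-term representation of energy at least $\eta\|a\|^2$ exists precisely when $\operatorname{opt}(w)\ge\eta\|a\|^2$.

## 5 A Basic Inequality

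The following lemma contains all that we need about selecting coefficients. Note that its hypothesis is symmetric in $x$ and $y$.

**Lemma 1.** *Suppose that $|x_\ell-y_\ell|\le\tau$ for all $\ell$. Then, for every $\theta>0$,*

$$P(y,\operatorname{top}(x))\ \ge\ (1-\theta)\operatorname{opt}(x)-B\tau^2/\theta .$$

**Proof.** Each of the $B$ retained indices contributes

$$2y_\ell x_\ell-x_\ell^2\ \ge\ x_\ell^2-2\tau|x_\ell|\ \ge\ (1-\theta)x_\ell^2-\tau^2/\theta ,$$

because $2\tau|x_\ell|\le\theta x_\ell^2+\tau^2/\theta$. Sum over these indices. □

## 6 The Streaming Algorithm

### 6.1 Overall Description

We maintain inner products of the signal with random sign vectors. When the stream ends, we estimate the total energy and every wavelet coefficient. We output the $B$ largest estimated coefficients if their squares add up to a large enough share of the estimated energy.

### 6.2 Details of the Approach

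#### 6.2.1 The Generator

Regard each index $i$ as the column vector of its $n=\log_2N$ bits. Choose a uniformly random $n\times n$ binary matrix $Q$, and define the sign vector $r$ by

$$r_i=(-1)^{i^TQi}.$$

Storing $Q$ takes $n^2$ bits, and computing one sign takes $O(n^2)$ bit operations.

**Lemma 2.** *The products $r_ir_k$, for $i<k$, have mean zero and are pairwise uncorrelated.*

**Proof.** We have $r_ir_k=(-1)^{\sum_{p,q}Q_{pq}M_{pq}}$, where $M=ii^T+kk^T$ modulo 2. A nonempty parity of random bits is unbiased, and the sum of two different parities is a nonempty parity. So it suffices to show that $M$ is nonzero and determines $\{i,k\}$.

The diagonal of $M$ is $i+k\ne0$. If $M_{pp}=1$, then exactly one of $i,k$ has bit $p$ set, and column $p$ of $M$ is that vector. Adding the diagonal gives the other. □

#### 6.2.2 Sketches and Inner Products

The *sketch* consists of $t$ groups of $m$ counters, with $t$ odd. Each counter has its own independent $Q$ and holds $\langle a,r\rangle$ for the corresponding $r$. The item $(i,c)$ adds $cr_i$ to it.

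For a vector $v$, average the products $\langle a,r\rangle\langle v,r\rangle$ within each group, and let $\operatorname{est}(v)$ be the median of the $t$ averages. We can compute $\operatorname{est}(a)$ from the counters alone. For a basis vector $v$, we compute $\langle v,r\rangle$ by summing over $i$, regenerating each $r_i$ from $Q$.

**Lemma 3.** *Let $\gamma>0$ and $m\ge32/\gamma^2$. For fixed $a$ and $v$,*

$$\Pr\Big[\,|\operatorname{est}(v)-\langle a,v\rangle|>\gamma\|a\|\|v\|\,\Big]\le2^{-t}.$$

**Proof.** Since $r_i^2=1$,

$$\langle a,r\rangle\langle v,r\rangle-\langle a,v\rangle=\sum_{i<k}(a_iv_k+a_kv_i)\,r_ir_k .\tag{2}$$

By Lemma 2, this has mean zero and variance

$$\sum_{i<k}(a_iv_k+a_kv_i)^2\le2\sum_{i\ne k}a_i^2v_k^2\le2\|a\|^2\|v\|^2 .$$

By Chebyshev's inequality, a group average errs by more than $\gamma\|a\|\|v\|$ with probability at most $2/(m\gamma^2)\le1/16$. The median errs by this much only if a majority of the independent groups do. There are at most $2^t$ majorities, so this has probability at most $2^t16^{-t/2}=2^{-t}$. □

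#### 6.2.3 Recovering a Representation

Given $B,\epsilon,\eta,\delta$, set

$$\theta=\epsilon/6,\qquad \gamma=\theta\sqrt{\eta/B},\qquad m=\lceil32/\gamma^2\rceil,$$

and let $t$ be the least odd integer with $2^t\ge(N+1)/\delta$.

Algorithm $A$ maintains the sketch. At the end of the stream, it computes $s=\operatorname{est}(a)$ and the estimates $\tilde w_\ell=\operatorname{est}(\zeta_\ell)$, one at a time, retaining only the $B$ of largest magnitude. If

$$\operatorname{opt}(\tilde w)\ \ge\ (1-3\theta)\,\eta\, s,\tag{3}$$

it outputs $\operatorname{top}(\tilde w)$. Otherwise, it reports "no good representation."

**Theorem 4.** *Let $N\ge2$ be a power of two, $1\le B\le N$, and $\epsilon,\eta,\delta\in(0,1]$. Fix a stream, in the cash register or the aggregate format, that describes a signal $a$. With probability at least $1-\delta$, both of the following hold.*

1. *If some $B$-term representation has energy at least $\eta\|a\|^2$, then $A$ outputs a representation.*
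2. *Any representation that $A$ outputs has at most $B$ terms and pseudoenergy at least $(1-\epsilon)\eta\|a\|^2$. In particular, if no $B$-term representation has that much energy, then $A$ reports "no good representation."*

*In every case, under the cost conventions of Section 3, the space and per-item time of $A$ are*

$$O\!\left(\log^2(N)\log(N/\delta)\,B/(\epsilon^2\eta)\right).$$

**Proof.** Apply Lemma 3 to the $N+1$ vectors $\zeta_0,\dots,\zeta_{N-1},a$, and note that $\gamma\le\theta$. With probability at least $1-\delta$,

$$|\tilde w_\ell-w_\ell|\le\gamma\|a\|\ \text{ for all }\ell,\qquad \big|s-\|a\|^2\big|\le\theta\|a\|^2 .$$

Assume this event. Lemma 1 then applies to $w$ and $\tilde w$, in either order, with $\tau=\gamma\|a\|$ and $B\tau^2/\theta=\theta\eta\|a\|^2$.

Suppose that $\operatorname{opt}(w)\ge\eta\|a\|^2$. By (1) and Lemma 1,

$$\operatorname{opt}(\tilde w)\ \ge\ P(\tilde w,\operatorname{top}(w))\ \ge\ (1-2\theta)\eta\|a\|^2\ \ge\ (1-3\theta)\eta s,$$

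where the last step uses $(1-3\theta)(1+\theta)\le1-2\theta$. So (3) holds, which proves the first claim.

Now suppose that (3) holds. By Lemma 1 in the other order,

$$
\begin{aligned}
P(w,\operatorname{top}(\tilde w))&\ \ge\ (1-\theta)\operatorname{opt}(\tilde w)-\theta\eta\|a\|^2\\
&\ \ge\ \big((1-\theta)^2(1-3\theta)-\theta\big)\eta\|a\|^2\ \ge\ (1-6\theta)\eta\|a\|^2 .
\end{aligned}
$$

As $6\theta=\epsilon$, this is the required pseudoenergy. By (1), it forces $\operatorname{opt}(w)\ge(1-\epsilon)\eta\|a\|^2$, which completes the second claim.

Finally, there are $mt=O(\log(N/\delta)B/(\epsilon^2\eta))$ counters. Each one, with its matrix, takes $O(\log^2N)$ space and $O(\log^2N)$ time per item. Decoding stores only $O(B+t)$ further numbers. □

Since $B/(\epsilon^2\eta)\le B^2/(\eta\epsilon)^2$, this implies Theorem 4 of [9]. There, as here, the decision to reject rests on random estimates and is covered by the failure probability $\delta$.

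#### 6.2.4 Further Details and Discussion

The remarks below concern implementation and add nothing to the correctness argument.

*Precision.* For integer signals, each $\tilde w_\ell$ is an integer of $O(\log(mN))$ bits divided by $m\sqrt{|I|}$, where $I$ is the support of $\zeta_\ell$. Its square is rational, so the estimates can be compared exactly. Since $B\le\min(m,N)$, the decoder's $O(B+t)$ numbers occupy $O(mt\log N)$ bits, within the stated bound.

*Decoding time.* Every index lies in the support of $1+\log_2N$ Haar vectors. Decoding therefore takes $N(1+\log_2N)$ sign evaluations per counter. The range-sum algorithm of [9] speeds up the estimation of a single coefficient, but the theorem does not need it.

*Faster updates.* The bucketing idea of [4], [5], [13] fits the same proof. Round $m$ up to a power of two. Give each group a single $Q$ and an independent, uniformly random binary $\log_2m\times n$ matrix $H$. Let its counters be $y_b=\sum_{i:Hi=b}a_ir_i$, and replace its average by $\sum_iv_ir_iy_{Hi}$, which for $v=a$ equals $\sum_by_b^2$.

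The error is then the sum in (2) restricted to pairs with $Hi=Hk$. Each pair survives with probability $1/m$. Applying Lemma 2 for fixed $H$ and then averaging over $H$ bounds the mean squared error by $2\|a\|^2\|v\|^2/m$, exactly as before. So Lemma 3 and Theorem 4 still hold, and an item now changes only $t=O(\log(N/\delta))$ counters.

## 7 Conclusions

We proved the main theorem of [9] from one variance computation and one inequality that is used in both directions. The same estimates select the representation and certify it, so neither an exchange argument nor a residual test is needed. The correctness proof uses only the orthonormality of the basis, and the sketch does not depend on the basis at all. The guarantees therefore hold for any orthonormal basis chosen independently of the random bits, provided that the decoder can compute its entries in the space available.
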